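\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\C}{\mathbb C}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}

\begin{document}

\title{Zeros of Weight Enumerators and Zeta Functions\\
of Random Codes and their Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed finite field and a fixed rate, the limit distributions of the
complex zeros of the weight enumerator and of the Duursma zeta polynomial of a
random linear code are determined. At rate $1/2$ the zeros of the zeta
polynomial concentrate on the critical circle; at any other rate they
concentrate on a different, explicit curve. For random self-dual codes of the
four classical types, and for an ensemble of isodual codes over every finite
field, the number of zeros off the critical circle is bounded in probability,
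and the Gilbert-Varshamov distance is a threshold point of bounded width for the
Riemann hypothesis. In each of these ensembles a positive proportion of the long
codes satisfy the Riemann hypothesis and a positive proportion violate it. In
particular, there are asymptotically good self-dual codes which satisfy it.
\end{abstract}

\section{Introduction}

Let $F$ be the field with $q$ elements and let $L\subseteq F^n$ be a linear code
of rate $r$, having $N_j$ words of weight $j$. Two polynomials record these
numbers. One is the {\em weight enumerator} $W_L(z)=\sum_jN_jz^j$. The other is
the {\em zeta polynomial} $P_L(T)$ of Duursma \cite{D1}, for which the
MacWilliams identity takes the form of the functional equation of a curve over
$F$. The code satisfies the {\em Riemann hypothesis}, RH in short, if all zeros
of $P_L$ lie on the {\em critical circle} $|T|=q^{-1/2}$.

The relative distance of a random linear code tends to the Gilbert-Varshamov
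distance, or {\em GV-distance} (Pierce \cite{P}). Fan, Ling, Liu, Shen and Xing
\cite{FLLSX} derived this from sharp thresholds for the sums $\sum_{j\le\delta
n}N_j$. They contrasted the phase transition at the GV-bound with the area
between it and the upper bounds, where they saw no further transition. Later work
gave the higher moments of $N_j$ \cite{LM}, the limit law of the minimum distance
\cite{HHLT}, and linear codes exceeding the GV-bound by a factor of order $n$
\cite{YZ}. In physics, phase transitions are read from the complex zeros of a
partition function. These are known for the random energy model \cite{De,KK},
which is the usual model for random codes \cite{MM}. But zeros depend on
cancellation among the $N_j$, which the results on linear codes just quoted do
not determine.

Duursma asked whether the extremal self-dual weight enumerators satisfy RH
\cite{D3}, and proved it for those of Type IV and length divisible by $6$
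\cite{D4}. RH is also known for some averaged enumerators \cite{D2}, \cite[Ch.~4]{JK}, and for other invariant polynomials \cite{Ch}. These results concern formal
enumerators; extremal codes themselves exist for only finitely many lengths
\cite{RS}. We know of no earlier asymptotically good family of codes over a fixed
field for which RH has been proved, and of no result on the zeros for a typical
code.

In this paper we find the limit distribution of the zeros of both polynomials,
for fixed $q$ and $r$. The weight enumerator of a random binary linear code has
five phases, one of which is absent when the codewords are independent. After
the mean is removed by a differential operator, the zeros fill a two-dimensional
region. The trace of this region on the interval $(0,1)$ corresponds exactly to
the area between the GV-bound and the first linear programming bound. The zeros
of the zeta polynomial concentrate on the critical circle if and only if $r=1/2$.

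Our main result, Theorem 5.1, concerns the random self-dual codes of Types
I--IV and an ensemble of isodual codes over any $F$. The number of zeros off the
critical circle stays bounded in probability. Among the codes whose distance
exceeds the GV-distance by at least a large constant, nearly all satisfy RH.
Among those whose distance falls short of it by at least a large constant, nearly
all have a real zero inside the circle. Both classes have positive density. The
tool is an exact identity (Lemma 2.2), in the spirit of the approximate
functional equations of number theory, which splits $P_L$ into a sum over the
light words of $L$ and a sum over the light words of $L^\perp$.

Section 2 contains the notations and this identity. Sections 3 and 4 treat the
weight enumerators and the zeta polynomials of random linear codes, and Section 5
treats random self-dual codes. Section 6 concludes the paper.

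\section{The KL-divergence and the zeta polynomial}

We fix $q$ and $r\in(0,1)$, and set
\begin{equation}\label{par}\textstyle
k=rn+O(1),\quad m=n-k,\quad \delta_0=1-q^{-1},\quad v_j=\binom nj(q-1)^j .
\end{equation}
Here $\log$ is to the base $q$, $H$ is the $q$-ary entropy function, and
$D(a\Vert b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ is the KL-divergence. Recall
that $q^{nH(j/n)}/(n+1)\le v_j\le q^{nH(j/n)}$. Let
$$I_r=\{a\in[0,1]: H(a)\ge1-r\}=[\delta_r,\delta_r^+];$$
thus $\delta_r$ is the GV-distance. The weight of a word $\ba$ is $|\ba|$. We
write $a\preceq b$ for $|a|\le n^{O(1)}b$. Estimates in a complex variable are
uniform on compact subsets of the stated range.

For $z$ on the Riemann sphere put
$$z^*=\frac{1-z}{1+(q-1)z},\qquad \omega(z)=\frac{(q-1)|z|^2}{1+(q-1)|z|^2}.$$
Direct computation gives
\begin{align}
H(a)+2a\log|z|&=-\log(1-\omega(z))-D(a\Vert\omega(z)),\label{HD}\\
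|1+(q-1)z|^2(1-\omega(z))&=q\,(1-\omega(z^*)).\label{rot}
\end{align}
Let $\sigma$ be the probability measure with density
$\frac{q-1}{\pi}(1-\omega(z))^2$. By (\ref{rot}) it is invariant under the
involution $z\mapsto z^*$, and $\sigma\{\omega\le a\}=a$.

\medskip{\bf Lemma 2.1.}~{\it No $z$ satisfies both $H(\omega(z))\le1-r$ and
$H(\omega(z^*))\le r$.}

\medskip{\bf Proof.}~Let $\psi_z$ be the function on $F$ with values proportional
to $(1,z,\dots,z)$. The distribution proportional to $|\psi_z|^2$ has entropy
$H(\omega(z))$, and the Fourier transform of $\psi_z$ is proportional to
$\psi_{z^*}$. By the entropic uncertainty principle the two entropies have sum at
least $1$, and equality forces the distribution to be uniform on a coset of a
subgroup \cite{OP}. For $\psi_z$ this would mean $H(\omega(z))\in\{0,1\}$,
whereas equality here requires $H(\omega(z))=1-r$. \qed

\medskip For any polynomial $W$ of degree at most $n$, write
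$$\textstyle W(z)=\sum_j\nu_jv_jz^j=\sum_sb_s\binom nsz^s(1-z)^{n-s},\qquad
W^\perp(z)=q^{-k}(1+(q-1)z)^nW(z^*),$$
$$\textstyle R_W(T)=\frac1{q-1}\sum_{s=2}^n\big(b_s-(q+1)b_{s-1}+qb_{s-2}\big)T^{s-1}.$$
If $L$ has dimension $k$, then $W_L^\perp=W_{L^\perp}$. If its distance $d$ and
dual distance $d^\perp$ are at least $2$, Duursma's definition amounts to
$R_{W_L}(T)=T^{d-1}P_L(T)$, and
\begin{equation}\label{P0}\textstyle
\deg P_L=n+2-d-d^\perp,\qquad P_L(0)=N_d\big/\big((q-1)\binom nd\big);
\end{equation}
see \cite{D1,D2}. For $T\notin\{0,1,q^{-1}\}$ put
$$x=\frac{(q-1)T}{1-T},\qquad
w=\omega(1/x)=\frac{|1-T|^2}{|1-T|^2+(q-1)|T|^2},\qquad T'=\frac1{qT},$$
and let $x',w'$ be the same quantities for $T'$. Then $1/x'=(1/x)^*$ and
$q|T|^2(1-w')=1-w$. With ${\rm Bin}$ denoting a binomial variable, define
$$A_W(T)=\sum_{j=1}^{n-1}(\nu_{j+1}-\nu_j)\,x^j\,\Pr\big({\rm Bin}(n-1,w)\ge j\big).$$

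{\bf Lemma 2.2.}~{\it For every $W$ of degree at most $n$ and $T\notin\{0,1,q^{-1}\}$,}
\begin{equation}\label{AFE}
R_W(T)=A_W(T)+q^kT^nA_{W^\perp}(T').
\end{equation}

{\bf Proof.}~Both sides are linear in $W$, so we may take
$W=(1+(q-1)\zeta z)^n$ with $\zeta$ generic. Put $B=1+(q-1)\zeta$. Then
$\nu_j=\zeta^j$, $b_s=B^s$ and $W^\perp=q^{-k}B^n(1+(q-1)\zeta^*z)^n$. Let
$$\alpha(\zeta,T)=\frac{(\zeta-1)\zeta x}{1-\zeta x}
=\frac{(q-1)\zeta(\zeta-1)T}{1-BT},$$
$$\beta(\zeta,T)=1-w+w\zeta x
=\frac{(q-1)T(\bar T+\zeta-\zeta\bar T)}{|1-T|^2+(q-1)|T|^2}.$$
Summing geometric series, we get
$$R_W(T)=\alpha(\zeta,T)\big(1-(BT)^{n-1}\big),\qquad
A_W(T)=\alpha(\zeta,T)\big(1-\beta(\zeta,T)^{n-1}\big).$$
Substituting $\zeta^*=(1-\zeta)/B$ gives
$BT\alpha(\zeta^*,T')=-\alpha(\zeta,T)$ and $BT\beta(\zeta^*,T')=\beta(\zeta,T)$.
Hence $q^kT^nA_{W^\perp}(T')=\alpha(\zeta,T)\big(\beta(\zeta,T)^{n-1}-(BT)^{n-1}\big)$,
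and (\ref{AFE}) follows. \qed

\medskip We record from the proof that, for $B\ne0$,
\begin{equation}\label{power}
R_{(1+(q-1)\zeta z)^n}(T)=\alpha(\zeta,T)+(BT)^n\alpha(\zeta^*,T').
\end{equation}
Call $Y=\sum_j y_jz^j$ {\em small} if $|y_j|\le n(q^{-m}v_j)^{1/2}$ for
$1\le j\le n$. Put
\begin{equation}\label{gamma}\textstyle
\gamma_r(T)=\frac12\log(1-w)-\frac{1-r}2,\quad\text{so that}\quad
\gamma_r(T)=r+\log|T|+\gamma_{1-r}(T').
\end{equation}

{\bf Lemma 2.3.}~{\it If $Y$ is small and $T\ne0,1$, then
$\nu_jx^j\preceq q^{n\gamma_r(T)+\frac n2D(j/n\Vert w)}$ for $1\le j\le n$, and}
$$\textstyle A_Y(T)-\sum_{1\le j\le nw}(\nu_{j+1}-\nu_j)x^j\preceq q^{n\gamma_r(T)}.$$

{\bf Proof.}~We have $\nu_j\preceq q^{-\frac n2(H(j/n)+1-r)}$, and (\ref{HD}) with
$z=1/x$ gives the first claim. The same bound holds for $\nu_{j+1}x^j$. By
Chernoff's bound, $\Pr({\rm Bin}(n-1,w)\ge j)$ differs from the indicator of
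$j\le nw$ by at most $q^{-nD(j/n\Vert w)}$. This gives the second claim. \qed

\medskip{\bf Remark 2.1.}~We use the following facts \cite[Theorem 4.1.9]{Ho}.
Let $u_n$ be subharmonic functions on a connected open set, locally uniformly
bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges
in $L^1_{\rm loc}$ to a subharmonic $u$. Along this subsequence,
$\limsup\sup_K(u_n-f)\le\sup_K(u-f)$ for $K$ compact and $f$ continuous (Hartogs'
lemma). If $u_n=\frac1n\log|Q_n|$ with polynomials $Q_n$, then the {\em zero
measure} of $Q_n$, which puts mass $1/n$ on each zero, converges along it to the
{\em Riesz measure} $\frac{\ln q}{2\pi}\Delta u$ against compactly supported
continuous functions.

\section{Weight enumerators of random linear codes}

In this section and the next, $L$ is a uniformly random subspace of $F^n$ of
dimension $k$, and $\mu_j=q^{-m}v_j$. With $\nu_j=N_j/v_j$, define the {\em reduced
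enumerator}
\begin{align}
U_L(z)&=\frac{(1+(q-1)z)W_L''(z)-(q-1)(n-1)W_L'(z)}{n(n-1)(q-1)^2}\label{U}\\
&=\textstyle\sum_{j=0}^{n-2}\binom{n-2}j(q-1)^j(\nu_{j+2}-\nu_{j+1})z^j .\nonumber
\end{align}
The operator, of the kind used in \cite{D4}, removes the zero word and the
binomial mean. The second line, and the identity
\begin{equation}\label{Udual}
U_L(z)=q^{1-m}(1+(q-1)z)^{n-2}U_{L^\perp}(z^*),
\end{equation}
are checked on the polynomials $(1+(q-1)\zeta z)^n$ as in Lemma 2.2.

The sets $K=\{\omega(z)\notin I_r\}$ and $K^*=\{\omega(z^*)\notin I_{1-r}\}$
consist of at most four discs, around $0,\infty$ and $1,-\frac1{q-1}$. Their
closures are disjoint by Lemma 2.1, so the open set
$$G=\{z: H(\omega(z))>1-r,\ H(\omega(z^*))>r\}$$
is not empty. With $D(I\Vert b)=\min_{a\in I}D(a\Vert b)$, put
$$\textstyle g(z)=-\frac12\log(1-\omega(z))-\frac{1-r}2,\qquad
p(z)=\log|1+(q-1)z|-(1-r),$$
$$\textstyle\phi(z)=g(z)-\frac12D(I_r\Vert\omega(z))-\frac12D(I_{1-r}\Vert\omega(z^*)).$$
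Let $\rho_r=\frac{\delta_r^+}{(q-1)(1-\delta_r^+)}\in(1,\infty]$. Let $\Phi(z)$
be the largest of $\phi(z)$, $p(z)$ and $0$, where $p(z)$ is admitted only if
$|z|\le\rho_r$, and $0$ only if $|z^*|\le\rho_{1-r}$. By (\ref{rot}), each of
$g,\phi,\Phi$ at $(r,z)$ equals $p(z)$ plus its value at $(1-r,z^*)$.

\medskip{\bf Theorem 3.1.}~{\it The following limits hold in probability.

{\rm(i)} $\frac1n\log|U_L|\to\phi$ in $L^1_{\rm loc}(\C)$. The zero measure of $U_L$
tends to the restriction of $\sigma$ to $G$, together with atoms of masses
$\delta_r$, $\delta_{1-r}$, $1-\delta^+_{1-r}$ at $0$, $1$, $-\frac1{q-1}$.

{\rm(ii)} $\frac1n\log|W_L|\to\Phi$ in $L^1_{\rm loc}(\C)$. The zero measure of $W_L$
tends to the Riesz measure of $\Phi$.}

\medskip Call $L$ {\em regular} if $|N_j-\mu_j|\le n\sqrt{\mu_j}$ for
$1\le j\le n$, and the same holds for $L^\perp$ with $k$ in place of $m$.

\medskip{\bf Lemma 3.1.}~{\it $L$ is regular with probability $1-O(1/n)$. If it is
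regular, then its non-zero weights lie within $O(\log n)$ of $nI_r$, its distance
is $\delta_rn+O(\log n)$, and $U_L(z)\preceq q^{n\phi(z)}$ for
$z\ne0,1,-\frac1{q-1}$.}

\medskip{\bf Proof.}~The events that two distinct lines lie in $L$ are negatively
correlated, so ${\rm Var}(N_j)\le(q-1)\mu_j$. Also $|\E N_j-\mu_j|\le v_jq^{-n}$.
Thus $\E(N_j-\mu_j)^2\le q\mu_j$, and Chebyshev's inequality gives the first claim.

For regular $L$ we have $N_j=0$ if $\mu_j<1/(4n^2)$, and $N_j>0$ if $\mu_j>n^2$.
This locates the weights. The $j$-th coefficient of $U_L$ is $\preceq\sqrt{\mu_j}$,
and it vanishes unless $j$ is within $O(\log n)$ of $nI_r$. By (\ref{HD}),
\begin{equation}\label{max}\textstyle
\phi(z)=\max_{a\in I_r}\big(\frac12(H(a)-1+r)+a\log|z|\big)\qquad(z\notin K^*).
\end{equation}
This proves the bound outside $K^*$, and (\ref{Udual}) proves it outside $K$. \qed

\medskip{\bf Lemma 3.2.}~{\it Let $\mathcal D\subset G$ be a disc. With probability
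tending to $1$, some $z\in\mathcal D$ satisfies $|U_L(z)|\ge q^{ng(z)}/n$.}

\medskip{\bf Proof.}~We may take $L$ to be the kernel of a uniform $m\times n$
matrix, since this has full rank with probability tending to $1$. Let $\chi$ be a
non-trivial additive character of $F$. For a function $f$ on $F^n$ depending only
on the weight, put
$$\textstyle S(f)=\sum_{\ba\in L}f(\ba),\qquad
f^*(\bb)=q^{-m}\sum_\ba f(\ba)\chi(\ba\cdot\bb),$$
$$\textstyle\|f\|^2=q^{-m}\sum|f|^2=q^{-k}\sum|f^*|^2.$$
Distinct lines lie in $L$ pairwise independently, so
${\rm Var}\,S(f)\le(q-1)\|f\|^2$. Let $e_z$ be the function $z^{|\ba|}$ divided by
its norm, which is $q^{ng(z)+O(1)}$. Under the distribution $q^{-m}|e_z|^2$ the
weight is ${\rm Bin}(n,\omega(z))$, and $e_z^*$ is proportional to $(z^*)^{|\bb|}$.

First we truncate $e_z$, for non-real $z\in G$. Let $s_1$ be its restriction to
the weights $j$ with $q^{-m}v_j\le n$. Let $s_2^*$ be the restriction of $e_z^*$
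to the weights with $q^{-k}v_j\le n$. Both $\|s_i\|$ are exponentially small by
Chernoff's bound. By Cauchy's inequality, $\|s_1^*\|_\infty\le(n+1)\|s_1\|$ and
$\|s_2\|_\infty\le(n+1)\|s_2\|$. On the remaining weights, $|e_z|$ and $|e_z^*|$
respectively are at most $n^{-1/2}$. Hence $f_z=e_z-s_1-s_2$ satisfies
\begin{equation}\label{flat}
\|f_z-e_z\|\to0,\qquad\|f_z\|_\infty\to0,\qquad\|f_z^*\|_\infty\to0.
\end{equation}

Next, let $f_1,\dots,f_t$, $2\le t\le4$, be such functions, for points $z_i$ off
the unit circle. For a subspace $V\subseteq F^t$ let
$$\textstyle T_V=q^{-m\dim V}\sum\prod_if_i(\ba_i),$$
summed over the $t\times n$ matrices with rows $\ba_i$ and all columns in $V$.
Then $\E\prod_iS(f_i)=\sum_Vc_VT_V$, where $c_Vq^{-m\dim V}$ is the probability
that a random linear map $F^t\to F^m$ has kernel $V$; thus $c_V\to1$. By Poisson
summation, $T_V$ is unchanged when $(V,m,f_i)$ is replaced by $(V^\perp,k,f_i^*)$.

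Suppose $V$ is a line with support $J$. Then $T_V$ is $\prod_{i\notin J}f_i({\bf0})$
times $q^{-m}\sum\prod_{i\in J}f_i$. The last factor is some $f_i^*({\bf0})$ if
$|J|=1$, is bounded if $|J|=2$, and is $o(1)$ if $|J|\ge3$. So by (\ref{flat}), if
$V$ or $V^\perp$ has dimension at most $1$, then $T_V\to0$, unless $t=2$ and $V$ is
a line of full support.

There remains $t=4$, $\dim V=2$. The rows are four linear forms in two words
$\ba,\bb$. If a form vanishes or three are proportional, then $T_V$ factors and
tends to $0$ by the above. Otherwise, up to order and scaling, there are three
cases.

{\it Case 1}: the forms are $\ba,\ba,\bb,\ba+\bb$. Then
$|T_V|\le\|f_1\|_\infty\|f_2\|\,\|f_3^*\|_\infty\|f_4\|\to0$.

{\it Case 2}: the forms are $\ba,\bb,\ba+\bb,\ba+\lambda\bb$ with $\lambda\ne0,1$.
Cauchy's inequality gives $|T_V|\le\prod\|f_i\|$, so we may replace $f_i$ by
$e_{z_i}$. Then $T_V$ is the $n$-th power of an inner product of two unit vectors
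indexed by $F^2$. If this had modulus $1$, comparing entries would give
$|z_1|=|z_2|=|z_3z_4|$ and $|z_3|=|z_4|=|z_1z_2|$, whence $|z_1|=1$. So $T_V\to0$.

{\it Case 3}: the forms are $\ba,\ba,\bb,\bb$. Then $T_V$ is a product of two sums
$q^{-m}\sum f_if_j$, and each pairing arises from $(q-1)^2$ subspaces. Such a sum
tends to $1$ if $z_j=\bar z_i$, and to $0$ otherwise.

Now take distinct $z_1,\dots,z_J\in\mathcal D$, off the unit circle and with
imaginary parts of one sign, and put $X_i=S(f_{z_i})$. We have shown that
$\E|X_i|^2\to q-1$, and that $\E|X_iX_j|^2$ tends to $(q-1)^2$ for $i\ne j$ and to
$2(q-1)^2$ for $i=j$. Chebyshev's inequality for $\sum|X_i|^2$ gives
$\limsup\Pr(\max_i|X_i|^2<\frac12)\le4/J$.

Finally, by (\ref{U}), $U_L(z)=S(h)$, where on the weight $j$
$$h=\frac{j(j-1)-(q-1)j(n-j)z}{n(n-1)(q-1)^2z^2}\,z^j .$$
As $j/n\to\omega(z)$ the fraction tends to a number $\kappa(z)$, which is non-zero
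for non-real $z$. Also $\E U_L(z)=0$ and $\E X_i\to0$. By the variance bound,
$U_L(z_i)/\|z_i^{|\cdot|}\|-\kappa(z_i)X_i\to0$ in probability. Since $J$ is
arbitrary, the lemma follows. \qed

\medskip{\bf Proof of Theorem 3.1.}~By a diagonal argument, it suffices to treat a
sequence of regular codes which eventually satisfies the conclusion of Lemma 3.2
for each disc in a countable base of $G$. We use Remark 2.1.

(i) Let $u$ be a subsequential limit of $\frac1n\log|U_L|$. Lemma 3.1 gives
$u\le\phi$. Hartogs' lemma gives $\sup(u-g)\ge0$ on every disc in $G$, so $u=g$ on
$G$ by upper semicontinuity. The Riesz measure of $u$ thus equals $\sigma$ on $G$.
By Lemma 3.1 and (\ref{Udual}), it has atoms of at least the stated masses, which
are the $\sigma$-measures of three of the four discs. These contributions add up
to $\delta_r^+$. Since $\deg U_L\le\delta_r^+n+O(\log n)$, there is no other mass.

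The function $\phi$ is $C^1$ across the boundaries of the discs, and on them it
equals
$$\delta_r\log|z|,\quad\delta_r^+\log|z|,\quad p+\delta_{1-r}\log|z^*|,\quad
p+\delta^+_{1-r}\log|z^*|.$$
So $\phi$ has the same Riesz measure as $u$. Hence $u-\phi$ is harmonic on $\C$;
it vanishes on $G$, and therefore everywhere.

(ii) Let $u$ now be a subsequential limit of $\frac1n\log|W_L|$. By (i), (\ref{U}),
Cauchy's estimates and Hartogs' lemma, $u\ge\phi$. By duality it suffices to show
$u=\Phi$ almost everywhere outside $K^*$. There, by regularity and (\ref{max}),
$$\textstyle W_L(z)-1-\sum_{j\in nI_r}\mu_jz^j\preceq q^{n\phi(z)}.$$
Put $\rho^-=\frac{\delta_r}{(q-1)(1-\delta_r)}<1$. The exponent
$H(a)-1+r+a\log|z|$ of the term $j=an$ is concave in $a$. It is at most $\phi(z)$
where $H(a)=1-r$, and its maximum lies in $I_r$ exactly when
$\rho^-\le|z|\le\rho_r$. For such $z$ the omitted terms are $\preceq q^{n\phi(z)}$,
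so the sum may be replaced by $q^{-m}(1+(q-1)z)^n$. For the other $z$ the sum
itself is $\preceq q^{n\phi(z)}$; note that $p(z)\le\delta_r\log\rho^-<0$ when
$|z|\le\rho^-$. Thus $u\le\Phi$, with equality wherever an admitted term $0$ or
$p$ is strictly the largest. At almost every other point $\Phi=\phi\le u$. \qed

\medskip Let ${\rm GV}_q(\delta)=1-H(\delta)$, and let
$${\rm LP}_q(\delta)=H\Big(\tfrac1q\big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\big)^2\Big)$$
be the first linear programming bound \cite{MRRW}, \cite[\S2.10]{HP}. If
$0<z<1$ and $\omega(z)=\delta$, then ${\rm LP}_q(\delta)=H(\omega(z^*))$.

\medskip{\bf Corollary 3.1.}~{\it For $\delta\in(0,\delta_0)$, the point
$z\in(0,1)$ with $\omega(z)=\delta$ lies in the support of the limiting zero measure
of $U_L$ if and only if ${\rm GV}_q(\delta)\le r\le{\rm LP}_q(\delta)$.}

\medskip{\bf Remark 3.1.}~This set of pairs $(\delta,r)$ is the closure of Area II of
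\cite{FLLSX}, with ${\rm LP}_q$ as the upper bound. Both of its boundary curves are
therefore phase boundaries of a random linear code. For $q=2$ and every $r$, the
function $\Phi$ has five phases:
$$0,\qquad p,\qquad g,\qquad\delta_r^+\log|z|,\qquad p+\delta^+_{1-r}\log|z^*|,$$
near $z=0,\ 1,\ \pm i,\ \infty,\ -1$ respectively. The last one is caused by the
absence of heavy words in $L^\perp$, and has no counterpart for independent
codewords.

\section{Zeta functions of random linear codes}

Put $D^+(a\Vert b)=D(a\Vert b)$ if $a<b$, and $D^+(a\Vert b)=0$ otherwise. Define
$$E_1(T)=D^+(\delta_r\Vert w),\qquad E_2(T)=D^+(\delta_{1-r}\Vert w'),\qquad
\Gamma_r=\{T:E_1(T)=E_2(T)\}.$$
By Lemma 2.1 with $z=1/x$, the functions $E_1,E_2$ have no common zero. By
(\ref{HD}) and (\ref{gamma}), wherever $E_i>0$ the function $\gamma_r+\frac12E_i$
equals $h_i$, where
$$h_1(T)=\delta_r\log\Big|\frac{(q-1)T}{1-T}\Big|-(1-r),\qquad
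h_2(T)=\log|T|+\delta_{1-r}\log\Big|\frac{q-1}{qT-1}\Big|.$$
So $\Gamma_r$ is the part of the curve $h_1=h_2$ on which $w>\delta_r$ and
$w'>\delta_{1-r}$. It is a compact subset of $\C\setminus\{0,1,q^{-1}\}$ of area
zero. A regular code has $\deg P_L=(1-\delta_r-\delta_{1-r})n+O(\log n)$, and the
coefficient of $n$ is positive by Lemma 2.1.

\medskip{\bf Theorem 4.1.}~{\it The following hold uniformly for the regular codes,
which have probability $1-O(1/n)$.

{\rm(i)} For each fixed $\varepsilon>0$, all but $O(\log n)$ zeros of $P_L$ lie within
$\varepsilon$ of $\Gamma_r$. The zero measure of $P_L$ tends to the Riesz measure of
$\gamma_r+\frac12\max(E_1,E_2)$ on $\C\setminus\{0\}$.

{\rm(ii)} If $r=\frac12$, then $\Gamma_r$ is the critical circle, and the zeros $T_i$
satisfy $\sum_i\big|\log|\sqrt q\,T_i|\big|=O(\log n)$. Their arguments have the
limiting probability density
\begin{equation}\label{TV}
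\frac1{2\pi}\Big(1-\frac{2\delta_{1/2}}{1-2\delta_{1/2}}\cdot
\frac{\sqrt q\cos\theta-1}{q+1-2\sqrt q\cos\theta}\Big).
\end{equation}

{\rm(iii)} If $r\ne\frac12$, the limit measure gives mass $0$ to the critical circle.
So only $o(n)$ zeros lie on it, and RH fails for large $n$.}

\medskip{\bf Proof.}~(i) The polynomial $Y=W_L-q^{-m}(1+(q-1)z)^n$ is small, and has
the same differences $\nu_{j+1}-\nu_j$ as $W_L$. These vanish for $1\le j<d-1$.
Lemma 2.3 therefore gives $A_{W_L}\preceq q^{n(\gamma_r+E_1/2)}$. Applying this also
to $L^\perp$, and using (\ref{AFE}) and (\ref{gamma}), we obtain
\begin{equation}\label{Pbound}
T^{d-1}P_L(T)\preceq q^{n\gamma_r+\frac n2\max(E_1,E_2)}.
\end{equation}

Let $\Omega=\{E_1>E_2\}$. This is a bounded open set containing $0$, with boundary in
$\Gamma_r$, and $1\notin\bar\Omega$. We claim that it is connected. By (\ref{HD}) and
(\ref{gamma}),
$$\textstyle\gamma_r+\frac12E_2=\min_{0\le a\le\delta_{1-r}}
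\big(\log|T|+a\log|x'|+\frac12(r-H(a))\big),$$
which is superharmonic on $\C\setminus\{0\}$. Hence $E_1-E_2$ is subharmonic on
$\Omega\setminus\{0\}$. It is positive there and vanishes on $\partial\Omega$. By the
maximum principle, every component of $\Omega$ contains $0$.

Consider the polynomial $\Pi(T)=(1-T)^dP_L(T)/P_L(0)$. Since $\mu_d\preceq1$,
(\ref{P0}) and (\ref{Pbound}) give $\Pi\preceq1$ on $\partial\Omega$, hence on $\Omega$.
The subharmonic functions $\log|\Pi|/\log n$ are thus bounded above on $\Omega$, and
they vanish at $0$. By Remark 2.1 they are bounded in $L^1_{\rm loc}(\Omega)$.
Consequently $P_L$ has $O(\log n)$ zeros in each compact subset of $\Omega$, and
$\frac1n\log|T^{d-1}P_L|\to h_1$ in $L^1_{\rm loc}(\Omega)$.

By (\ref{AFE}), $R_{W_L}(T)=q^kT^nR_{W_{L^\perp}}(T')$. So the same argument for
$L^\perp$ treats the set $\{E_2>E_1\}\cup\{\infty\}$, where the limit is $h_2$. As
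$\Gamma_r$ has area zero, (i) follows from Remark 2.1.

(ii) For $r=\frac12$ we have $E_1>E_2\iff w>w'\iff|T|<q^{-1/2}$. Jensen's formula for
$\Pi$ bounds the sum over the zeros inside the circle, and for $L^\perp$ it bounds the
sum over those outside. The density of the Riesz measure on the circle is
$\frac1{2\pi}$ times the derivative of $h_2-h_1$ with respect to $\log|T|$. This
derivative is $1-2\delta_{1/2}\,{\rm Re}\frac1{1-T}$, and normalizing gives (\ref{TV}).

(iii) On the critical circle $|qT-1|=\sqrt q\,|1-T|$, so $h_1-h_2$ is a constant plus
$(\delta_{1-r}-\delta_r)\log|1-T|$. Hence $\Gamma_r$ meets the circle in at most two
points. The limit measure has no atoms, because its potential is finite on
$\Gamma_r$. \qed

\medskip{\bf Remark 4.1.}~Formula (\ref{TV}) has the form found by Tsfasman and
Vl\u adu\c t \cite{TV} for the zeros of the zeta functions of curves of large genus. The
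distance $d$ takes the place of the number of rational points, and $n/2-d$ that of the
genus.

\section{Random self-dual codes}

Now $n=2k$ and $r=\frac12$. Let $L$ be uniformly random in one of the following five
ensembles, in which all weights are divisible by $c$.

\begin{center}\begin{tabular}{llccl}
Type & codes & $q$ & $c$ & length\\\hline
S & self-dual for $\sum_{i\le k}(a_ib_{i+k}-a_{i+k}b_i)$ & any & 1 & $2\mid n$\\
I & all binary self-dual & 2 & 2 & $2\mid n$\\
II & doubly even self-dual & 2 & 4 & $8\mid n$\\
III & ternary self-dual & 3 & 3 & $4\mid n$\\
IV & Hermitian self-dual & 4 & 2 & $2\mid n$
\end{tabular}\end{center}

A code of Type S is monomially equivalent to its dual, that is, isodual. In every case
$W_L^\perp=W_L$. In this section $\mu_j=cq^{-k}v_j$ if $c\mid j$, and $\mu_j=0$
otherwise. Let $d$ be the distance of $L$, let $\delta=\delta_{1/2}$, and let
$d_n=\delta n+O(\log n)$ be the least $j>0$ with $\mu_j\ge1$. This is the GV-distance at
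length $n$.

\medskip{\bf Theorem 5.1.}~{\it In each of the five ensembles the following hold.

{\rm(i)} For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$,
with probability at least $1-\varepsilon$ all but at most $C$ zeros of $P_L$ lie on the
critical circle.

{\rm(ii)} For each fixed integer $t$, the probabilities of the events $d\ge d_n+ct$ and
$d\le d_n-ct$ are bounded away from $0$ for large $n$. Moreover,
\begin{align*}
\lim_{t\to\infty}\liminf_{n\to\infty}\Pr\big(L\text{ satisfies RH}\mid d\ge d_n+ct\big)&=1,\\
\lim_{t\to\infty}\liminf_{n\to\infty}
\Pr\big(P_L\text{ has a zero in }(0,q^{-1/2})\mid d\le d_n-ct\big)&=1.
\end{align*}}

We first fix some constants. On the critical circle $|x|\le\sqrt q+1$. The point
$z=1/(\sqrt q+1)$ has $z^*=z$, so $\omega(z)>\delta$ by Lemma 2.1. Choose
$\xi>\sqrt q+1$ and $\delta'$ with $\delta<\delta'<\omega(1/\xi)$, and put
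$n'=\lfloor\delta'n\rfloor$. Then
\begin{equation}\label{ratio}
v_{j+1}/v_j\ge\lambda:=(q-1)(1-\delta')/\delta'>\xi^2\qquad(0\le j<n').
\end{equation}
This says that the relative fluctuations $\mu_j^{-1/2}$ of the $N_j$ decay faster than
$|x|^j$ grows. Note also that $\mu_{d_n+ct}$ is bounded above and below for fixed $t$.

Let $\epsilon=1$ for Types I and II, and $\epsilon=0$ otherwise. Put
$$\textstyle M(z)=1+\epsilon z^n+q^{-k}\sum_{\zeta^c=1}(1+(q-1)\zeta z)^n,\qquad Y=W_L-M,$$
$$\textstyle\eta_j=q^kN_j/v_j,\qquad\tilde\eta_j=q^k(N_j-\mu_j)/v_j,\qquad
Z_\ell=\sum_{j=\ell}^{n'}|\tilde\eta_j|\,\xi^{j-\ell}.$$

{\bf Lemma 5.1.}~{\it The polynomial $Y$ is small with probability $1-O(1/n)$, and
$d-d_n$ is bounded in probability. For positive multiples $\ell\le n'$ of $c$ we have
$\E Z_\ell=O(\mu_\ell^{-1/2})$.}

\medskip{\bf Proof.}~Write $\langle\ ,\ \rangle$ for the form defining the ensemble.
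For Types I and II every code contains the all-one word $\bf1$; there, ``independent''
will mean linearly independent modulo $\bf1$. By the mass formulas \cite{RS} and Witt's
theorem, $t$ independent, pairwise orthogonal words with weights divisible by $c$ all lie
in $L$ with probability
\begin{equation}\label{mass}\textstyle
\prod_{i=0}^{t-1}\big(q^{k-i}/c+1\big)^{-1}.
\end{equation}
Let $c\mid j$ and $j>0$, with $j<n$ if $\epsilon=1$. Then $\E N_j=\mu_j+O(1)$. Expand the
condition $\langle\ba,\bb\rangle=0$ in additive characters. Each non-trivial character
gives a matrix of operator norm $q^k$, so there are at most
$(v_j^2+(q-1)q^kv_j)/q$ orthogonal pairs of words of weight $j$. At most $qv_j$ pairs are
dependent. Hence $\E N_j^2\le\mu_j^2+O(\mu_j)$, and $\E(N_j-\mu_j)^2=O(\mu_j)$. All three
claims follow from this, (\ref{ratio}), and the inequalities of Markov and Chebyshev. \qed

\medskip{\bf Lemma 5.2.}~{\it Fix integers $s\le t$, put $\ell=d_n+ct$, and let
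$\mathcal B$ be the event $d\ge d_n+cs$ or its complement. Then
$\liminf\Pr(\mathcal B)>0$, and for $a>0$,}
$$\limsup_{n\to\infty}\Pr(Z_\ell>2a\mid\mathcal B)\le\limsup_{n\to\infty}\E Z_\ell/a .$$

{\bf Proof.}~Fix $J$, and let $\mathcal S$ be the set of non-zero words whose weight is
divisible by $c$ and less than $\ell+cJ$. Then $|\mathcal S|=O(q^k)$. Split $\mathcal S$
into classes: one for all weights below $d_n+cs$, and one for each other weight. We show
by factorial moments that the numbers of lines of $L$ in these classes are asymptotically
independent Poisson variables. Their means are bounded above and below.

Draw a fixed number $u$ of words independently, each uniformly from a prescribed class.
Each has weight $\delta n+o(n)$ in probability. By the law of large numbers, a combination
with $e$ non-zero coefficients has relative weight tending to
$\delta_0\big(1-(1-\delta/\delta_0)^e\big)$. For $e\ge2$ this lies in $(\delta,\delta_0)$;
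adding $\bf1$ in the binary case gives a limit above $\frac12$. So, with probability
tending to $1$, the words are independent and their span (with $\bf1$ adjoined if
$\epsilon=1$) contains no further line of $\mathcal S$.

Their $\binom u2$ inner products are asymptotically independent and uniform. To see this,
take a non-trivial character of these products and condition on all the words but one,
$\ba$. It is then enough to show $\E\chi(\ba\cdot\bb)\to0$ when $|\bb|/n$ stays away from
$0$ and $1$. Match a linear number of coordinates in the support of $\bb$ with coordinates
outside it. With probability tending to $1$, the word $\ba$ has exactly one non-zero entry
on a linear number of these pairs. Averaging over the position and value of that entry
contributes a factor $\frac12(1-\frac1{q-1})$ for each such pair, as required.

By (\ref{mass}), the independent $u$-tuples therefore give the Poisson factorial moments,
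the factors $q^{-\binom u2}$ and $q^{\binom u2}$ cancelling. A dependent tuple of distinct
lines has a maximal independent subtuple, of size $e$ say, whose span contains a further
line of $\mathcal S$. There are $o(q^{ke})$ such subtuples. Each lies in $L$ with
probability $O(q^{-ke})$ and belongs to $O(1)$ such tuples. So the dependent tuples
contribute $o(1)$.

It follows, by passing to subsequences along which the means converge, that
$\liminf\Pr(\mathcal B)>0$, and that $Z_\ell-\xi^{cJ}Z_{\ell+cJ}$ is asymptotically
independent of $\mathcal B$. By Lemma 5.1 and (\ref{ratio}), the mean of
$\xi^{cJ}Z_{\ell+cJ}$ tends to $0$ as $J\to\infty$, uniformly in large $n$. Markov's
inequality for the two parts finishes the proof. \qed

\medskip Let $\mathcal T$ be a closed annulus around the critical circle, invariant under
$T\mapsto T'$, and so thin that $|x|\le\xi$ and $q^{-1}<|T|<1$ on it. Put
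$\Sigma(x)=1+x+\dots+x^{c-1}$.

\medskip{\bf Lemma 5.3.}~{\it Suppose that $Y$ is small and $n$ is large. There is a function
$\tilde A$, with $\tilde A(\bar T)=\overline{\tilde A(T)}$ and $\Sigma(x)\tilde A(T)$
continuous on $\mathcal T$, such that
\begin{equation}\label{sd}
T^{d-1}P_L(T)=\tilde A(T)+q^kT^n\tilde A(T').
\end{equation}
For every multiple $\ell=\delta n+O(\log n)$ of $c$ we have, uniformly on $\mathcal T$ and with
a constant $\kappa>0$,
\begin{equation}\label{main}
q^k\Sigma(x)\tilde A(T)=x^{\ell-1}\big(F_\ell(x)+O(q^{-\kappa n})\big),
\end{equation}
where}
$$\textstyle F_\ell(x)=c+(1-x^c)\Big(\sum_{1\le j<\ell}\eta_jx^{j-\ell}
+\sum_{j=\ell}^{n'}\tilde\eta_jx^{j-\ell}\Big).$$

{\bf Proof.}~Put $a(T)=q^{-k}\sum_{\zeta^c=1}\alpha(\zeta,T)$. We claim that $M^\perp=M$ and
$R_M(T)=a(T)+q^kT^na(T')$. The terms of $M$ fall into three groups.

The term $1$ and the term $\zeta=1$ are exchanged by $\perp$, and both have $R=0$.

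If $\epsilon=1$, the term $z^n$ and the term $\zeta=-1$ are exchanged. Their sum has
$R=T^{n-1}+2^{1-k}T$, while $\alpha(-1,T)=2T$.

Every remaining $\zeta$ has $B=1+(q-1)\zeta\in\{1\pm i,\ \pm i\sqrt3,\ -2\}$. For the admissible
lengths, $B^n=q^k$ and $\zeta^*=\bar\zeta$, so (\ref{power}) applies.

This proves the claim. Hence $Y^\perp=Y$, and Lemma 2.2 gives (\ref{sd}) with
$\tilde A=a+A_Y$.

Expanding in powers of $x$ shows that $q^ka=\frac{1-x}x\cdot\frac{cx^c}{1-x^c}-\sum_\zeta\zeta$.
On $\mathcal T$ we have $w\ge\omega(1/\xi)>\delta'$. By Lemma 2.3, cutting the sum for $A_Y$ at
$n'$ causes an error $\preceq q^{n\gamma_r+\frac n2D(\delta'\Vert w)}$. This is exponentially
smaller than $q^{-k}|x|^\ell=q^{n\gamma_r+\frac n2D(\delta\Vert w)+O(\log n)}$. Summation by
parts gives
$$\textstyle q^kA_Y=\frac{1-x}x\sum_{j=1}^{n'}\tilde\eta_jx^j-\tilde\eta_1+O(q^{-\kappa n}|x|^\ell).$$
Smallness implies $d=\delta n+O(\log n)$, so $\tilde\eta_1+\sum_\zeta\zeta=\eta_1=0$. Finally,
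$$\textstyle\frac{cx^c}{1-x^c}+\sum_{1\le j<\ell}\tilde\eta_jx^j
=\frac{cx^\ell}{1-x^c}+\sum_{1\le j<\ell}\eta_jx^j .$$
Adding and multiplying by $\Sigma(x)$ yields (\ref{main}). \qed

\medskip{\bf Proof of Theorem 5.1.}~By Lemmas 5.1 and 5.2 we may assume that $Y$ is small, also
under the conditioning in (ii). We count zeros on the circle by the classical device of writing
a real function as the real part of one whose argument is known.

Let $T=q^{-1/2}e^{i\theta}$, so that $T'=\bar T$. In the five ensembles,
$(1-T)^{c-1}\Sigma(x)$ equals
$$1,\qquad1,\qquad1-2T+2T^2,\qquad1+3T^2,\qquad1+2T.$$
If $\iota$ is its degree, it has the form $e^{i\iota\theta/2}\tau(\theta)$, where $\tau$ is real
and has $\iota$ zeros in $[0,2\pi)$. By (\ref{sd}),
\begin{equation}\label{real}
q^k\tau(\theta)e^{-ik\theta}T^{d-1}P_L(T)=2\,{\rm Re}\,\Psi(\theta),
\end{equation}
where, by (\ref{main}) with $\ell=d$, the continuous function $\Psi$ satisfies
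$$\Psi(\theta)=e^{-i(k+\iota/2)\theta}(1-T)^{c-1}x^{d-1}\cdot\big(F_d(x)+O(q^{-\kappa n})\big).$$
As $\theta$ runs over $[0,2\pi]$, the number $x$ winds once around $0$ and $1-T$ does not wind.
So the argument of the factor before the dot changes by
$$-2\pi(k+\iota/2-d+1)=-\pi(\deg P_L+\iota),$$
and its derivative is $O(n)$.

{\it Codes above the threshold.} Let $\ell=d_n+ct$, and suppose that $d\ge\ell$ and
$(1+\xi^c)Z_\ell\le\frac12$. Then $\eta_\ell>0$, so $d=\ell$, and $|F_d(x)-c|\le\frac12$. The last
factor of $\Psi$ has positive real part and does not wind. Hence ${\rm Re}\,\Psi$ has at least
$\deg P_L+\iota$ distinct zeros in $[0,2\pi)$. By (\ref{real}), $P_L$ has $\deg P_L$ distinct
zeros on the circle, which is RH. By Lemmas 5.1 and 5.2, given $d\ge\ell$, the upper limit of
the probability that the condition on $Z_\ell$ fails is $O(\lambda^{-ct/2})$.

{\it Codes below the threshold.} Suppose that $d\le d_n-ct$. Fix a real $T\in\mathcal T$ with
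$q^{-1}<T<q^{-1/2}$, so that $1<x\le\xi$. Since $\eta_d\ge q^k/v_d$, (\ref{ratio}) gives
$\eta_dx^{d-d_n}\ge c_1\xi^{ct}$ with a constant $c_1>0$. Therefore
$$F_{d_n}(x)\le c-(x^c-1)\big(c_1\xi^{ct}-Z_{d_n}\big).$$
By Lemmas 5.1 and 5.2, this is at most $-1$ with a conditional probability whose lower limit
tends to $1$ as $t\to\infty$. In that case $\tilde A(T)$ is negative, of modulus at least a
constant times $q^{-k}x^{d_n}=q^{nh_1(T)+O(\log n)}$. Smallness of $Y$ and (\ref{ratio}) give
$F_{d_n}(x')\preceq1$, so the second term of (\ref{sd}) is $\preceq q^{nh_2(T)}$. As
$w>w'>\delta$, we have $h_2(T)<h_1(T)$. Hence $P_L(T)<0<P_L(0)$ for large $n$. Together with
Lemma 5.2, this proves (ii).

{\it Typical codes.} By Lemma 5.1, with probability at least $1-\varepsilon$ both $|d-d_n|$ and
$Z_d$ are bounded by a constant depending on $\varepsilon$. Then $F_d$ is a polynomial which is
uniformly bounded on $|x|\le\xi$, and $F_d(1)=c$. Fix $\xi'\in(\sqrt q+1,\xi)$. By the theorems of
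Montel and Hurwitz, $F_d$ has $O(1)$ zeros $x_i$ in $|x|\le\xi'$. Moreover,
$F_d/\prod(x-x_i)$ is bounded away from $0$ and has bounded derivative on $|x|\le\sqrt q+1$.

As $T$ runs over the critical circle, $x$ runs over a circle. Remove the $O(1)$ arcs, each of
length $O(1/n)$, on which some $|x-x_i|<1/n$. On the remaining arcs $|F_d|\ge n^{-O(1)}$, so the
error term in $\Psi$ alters the argument by $o(1)$, and the argument of $F_d$ has total variation
$O(1)$. The changes of $\arg\Psi$ over these $O(1)$ arcs thus add up to $-\pi\deg P_L+O(1)$. By
(\ref{real}), $P_L$ has $\deg P_L-O(1)$ distinct zeros on the circle. This proves (i). \qed

\medskip{\bf Corollary 5.1.}~{\it In each of the five ensembles, the proportion of the codes of
length $n$ which satisfy RH is bounded away from $0$ and from $1$ for all large admissible $n$.
For all such $n$ the ensemble contains a code of rate $\frac12$ and distance at least
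$d_n=\delta_{1/2}n+O(\log n)$ which satisfies RH.}

\medskip{\bf Remark 5.1.}~The proof shows how RH fails below the threshold. A single word which
is lighter than expected produces a real zero, as in the case of a Siegel zero of a Dirichlet
series. Theorem 5.1 says nothing about the extremal enumerators, so Duursma's question on them is
not settled here.

\section{Conclusion}

For a random linear code of fixed rate over a fixed field, we have found the limit distributions
of the zeros of the weight enumerator and of the zeta polynomial. The GV-distances of the code
and of its dual govern both. The first linear programming bound appears as a phase boundary of the
reduced enumerator, and the zeros of the zeta polynomial concentrate on the critical circle only
at rate $1/2$.

For random self-dual codes of Types I--IV, and for the isodual codes of Type S, the number of zeros
off the circle is bounded in probability. Whether there are any is decided, up to a small
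probability, by the position of the minimum distance relative to a window of bounded width around
the GV-distance. The threshold point studied in \cite{FLLSX} is thus also the threshold point for the
Riemann hypothesis in these ensembles.

\begin{thebibliography}{99}

\bibitem{Ch} K. Chinen, ``An abundance of invariant polynomials satisfying the Riemann
hypothesis'', {\it Discrete Math.}, vol.308, pp.6426-6440, 2008.

\bibitem{De} B. Derrida, ``The zeroes of the partition function of the random energy model'',
{\it Physica A}, vol.177, pp.31-37, 1991.

\bibitem{D1} I. Duursma, ``Weight distributions of geometric Goppa codes'',
{\it Trans. Amer. Math. Soc.}, vol.351, pp.3609-3639, 1999.

\bibitem{D2} I. Duursma, ``From weight enumerators to zeta functions'',
{\it Discrete Appl. Math.}, vol.111, pp.55-73, 2001.

\bibitem{D3} I. Duursma, ``A Riemann hypothesis analogue for self-dual codes'', in
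{\it Codes and Association Schemes}, DIMACS Series, vol.56, pp.115-124, 2001.

\bibitem{D4} I. Duursma, ``Extremal weight enumerators and ultraspherical polynomials'',
{\it Discrete Math.}, vol.268, pp.103-127, 2003.

\bibitem{FLLSX} Y. Fan, S. Ling, H. Liu, J. Shen, C. Xing, ``Cumulative distance enumerators of
random codes and their thresholds'', arXiv:1212.5679, 2012.

\bibitem{HHLT} J. Hao, H. Huang, G. Livshyts, K. Tikhomirov, ``Distribution of the minimal distance
of random linear codes'', arXiv:1912.12833.

\bibitem{Ho} L. H\"ormander, {\it The Analysis of Linear Partial Differential Operators I},
Springer, 1983.

\bibitem{HP} W.C. Huffman, V. Pless, {\it Fundamentals of Error-Correcting Codes}, Cambridge
University Press, 2003.

\bibitem{JK} D. Joyner, J.-L. Kim, {\it Selected Unsolved Problems in Coding Theory},
Birkh\"auser, 2011.

\bibitem{KK} Z. Kabluchko, A. Klimovsky, ``Complex random energy model: zeros and fluctuations'',
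arXiv:1201.5098, 2012.

\bibitem{LM} N. Linial, J. Mosheiff, ``On the weight distribution of random binary linear codes'',
arXiv:1806.08392, 2018. (The expansion of moments over subspaces in Lemma 3.2 follows this paper.)

\bibitem{MRRW} R.J. McEliece, E.R. Rodemich, H. Rumsey, L.R. Welch, ``New upper bounds on the rate
of a code via the Delsarte-MacWilliams inequalities'', {\it IEEE Trans. Inform. Theory}, vol.23,
pp.157-166, 1977.

\bibitem{MM} M. M\'ezard, A. Montanari, {\it Information, Physics, and Computation}, Oxford
University Press, 2009.

\bibitem{OP} M. \"Ozayd\i n, T. Przebinda, ``An entropy-based uncertainty principle for a locally
compact abelian group'', {\it J. Funct. Anal.}, vol.215, pp.241-252, 2004.

\bibitem{P} J.N. Pierce, ``Limit distribution of the minimum distance of random linear codes'',
{\it IEEE Trans. Inform. Theory}, vol.13, pp.595-599, 1967.

\bibitem{RS} E.M. Rains, N.J.A. Sloane, ``Self-dual codes'', in {\it Handbook of Coding Theory},
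Elsevier, 1998; arXiv:math/0208001.

\bibitem{TV} M.A. Tsfasman, S.G. Vl\u adu\c t, ``Asymptotic properties of zeta-functions'',
{\it J. Math. Sci.}, vol.84, pp.1445-1467, 1997.

\bibitem{YZ} C. Yuan, R. Zhu, ``A $\Theta(n)$-multiplicative improvement of the Gilbert-Varshamov
bound for linear and quantum codes'', arXiv:2611.16447, 2026.

\end{thebibliography}
\end{document}
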